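# Optimal Compressive Sensing of Route Delays over Every Strongly Connected Digraph

Claude

*Autonomous unpublished manuscript*

**Abstract**—A probe that travels through a directed network reports the sum of the delays it meets. We ask how many probes are needed when the delay vector is close to $k$-sparse. Our probes are designed walks that may repeat links, and every traversal is counted. On low-degree digraphs the link delays themselves require linearly many probes, because vertex potentials are almost invisible. Potentials do not affect the comparison of routes, so we measure the $\ell_1$ error modulo potentials. For every strongly connected digraph of cycle rank $\beta\ge\max\{k,2\}$ and every approximation factor $A\ge C\log^2(2k)$, we prove that the optimal number of probes is $\Theta(k+k\log(\beta/k)/\log A)$. Arbitrary linear measurements do no better. Moreover, $O(k\log(2\beta/k))$ closed walks give factor $O(\log 2k)$. No assumption on degrees or mixing is needed. These bounds use an exhaustive decoder; a linear program attains factor $O(\log\beta)$ with $O(k\log^2\beta\,\log(2\beta/k))$ walks. The main tool is a routing theorem: every connected graph has a random routing whose edge loads, truncated at $K$, have expectation $O(\log K)$, whatever the size of the graph.

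## I. INTRODUCTION

The operator of a large network can rarely watch every link. Network tomography sends probes instead, and infers the internal state from their travel times. Probes are costly, and usually few links are far from their normal state. Compressive sensing suggests that about $k\log n$ probes should suffice when $k$ of the $n$ links are congested.

For well-connected undirected graphs, random walks achieve this up to a factor depending on the mixing time [2], [3]. Road networks, however, are directed, have low degree and mix slowly, and their delays are only approximately sparse. Qi, Wang, Wang and Xu [1] posed the problem in this setting. They stated a bound for low-degree strongly connected digraphs, again involving the mixing time, and gave a heuristic for non-sparse delays.

Direction creates an obstruction. Add one minute to every road entering a crossing, and subtract one minute from every road leaving it. Only a probe that starts or ends there can notice. When degrees are low this change is sparse, so recovering link delays takes linearly many probes (Section III-A).

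The same change is irrelevant to a driver, since it shifts all routes with a given origin and destination equally. We therefore ask for the delays up to such changes, and obtain three results for every strongly connected digraph.

- We determine the optimal number of probes up to an absolute constant, for every approximation factor of at least $C\log^2(2k)$ (Theorem 1). In this range, requiring measurements to be walks costs only a constant factor.
- We prove a size-independent analogue of Räcke's $O(\log n)$ congestion bound [7] for truncated loads (Theorem 2). This is why our approximation factor depends on $k$ alone.
- We give a polynomial-time design and decoder, at the price of logarithmic factors in the network size (Theorem 3). The estimate yields nearly fastest routes for all origins and destinations at once.

Section II sets up the model. Section III bounds the number of walks, and Section IV proves the routing theorem. Section V treats traffic monitoring and efficient recovery. Section VI discusses related work, and Section VII concludes.

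## II. PROBLEM FORMULATION

Let $G=(V,E)$ be a strongly connected digraph with $N$ vertices and $n$ edges. Loops and parallel edges are allowed. Its *cycle rank* is $\beta=n-N+1$. We assume $\beta\ge2$ and $1\le k\le\beta$. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

Let $x\in\mathbb R^E$ be the delay vector. A family of $m$ walks returns
$$y=Mx,$$
where $M_{je}$ is the number of times walk $j$ traverses $e$. For walks that repeat no edge, this is the binary matrix of [1]. We write $\sigma_k(x)$ for the $\ell_1$ distance from $x$ to the nearest $k$-sparse vector.

The *gradient* of a potential $\varphi\in\mathbb R^V$ is $(\nabla\varphi)_{(u,v)}=\varphi(v)-\varphi(u)$. A *circulation* is a vector orthogonal to all gradients; its entries may be negative. A *cycle* is the circulation in $\{0,\pm1\}^E$ obtained by going around a cycle of the underlying undirected graph. We use two standard facts about flows.

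- **(F1)** An integer circulation $f$ is a sum of cycles $c_i$ with $\sum_i|c_i(e)|=|f_e|$ for every $e$.
- **(F2)** A real circulation is a convex combination of integer circulations obtained by rounding each entry up or down. One of them can be found in polynomial time.

Errors are measured in the *route seminorm*
$$\|z\|_G=\min_\varphi\|z-\nabla\varphi\|_1=\max\{\langle f,z\rangle: f\text{ a circulation},\ \|f\|_\infty\le1\}.\tag{1}$$
The equality is linear programming duality. Two simple directed paths with the same ends differ by a circulation with entries in $\{0,\pm1\}$. Hence $\|\hat x-x\|_G$ bounds the error in every comparison of two such routes.

**Definition 1** (Route recovery). *A matrix $M$ allows $(k,A)$-route recovery if some map $\Delta$ satisfies*
$$\|\Delta(Mx)-x\|_G\le A\,\sigma_k(x)\quad\text{for all }x\in\mathbb R^E.$$

In proving Theorems 1 and 3 we may assume
$$n\le3\beta.\tag{2}$$
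Indeed, suppress all vertices with in-degree and out-degree one. This preserves $\beta$ and leaves total degree at least three everywhere, which gives (2). Closed walks and circulations of the two digraphs correspond. Summing $x$ along each suppressed path preserves (1) and does not increase $\sigma_k$, so upper bounds for closed walks transfer to $G$. Lower bounds transfer by supporting $x$ on one edge of each path.

## III. HOW TO CONSTRUCT THE MEASUREMENT WALKS

### A. A Null Space Obstruction

That closed walks cannot see potentials is classical [6]. Open walks help little when degrees are low.

**Proposition 1.** *Suppose $G$ has $N'$ loop-free vertices of total degree at most $2k$. Any family of walks that distinguishes all $k$-sparse vectors has at least $N'/2$ members.*

*Proof.* If such a vertex $v$ is not an end of any walk, then $M\nabla\mathbf 1_v=0$. The vector $\nabla\mathbf 1_v$ is nonzero and is a difference of two $k$-sparse vectors. □

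At such a vertex, no walk contains exactly one of the incident edges. So the binary incidence matrix is not $(2k-1)$-disjunct in the sense of [1] either. Binary de Bruijn digraphs have total degree four and mixing time $O(\log n)$, yet they need $\Omega(n)$ walks for 3-disjunctness. Theorem 2 of [1] therefore cannot hold as stated. We do not use it.

### B. How Many Walks Are Needed?

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds, with $A_0=C\log(2k)\ge2$, for every strongly connected digraph with $\beta\ge2$ and every $1\le k\le\beta$.*

*(a) For $A\ge2$, every real matrix that allows $(k,A)$-route recovery has at least*
$$c\,k\Big(1+\frac{\log(\beta/k)}{\log A}\Big)$$
*rows.*

*(b) For $A\ge2A_0$, some family of at most*
$$C\,k\Big(1+\frac{\log(\beta/k)}{\log(A/A_0)}\Big)$$
*closed walks from any prescribed vertex allows $(k,A)$-route recovery. If each measurement has error at most a known $\eta$, the recovery error is at most $A\sigma_k(x)+2\eta$.*

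The two bounds match for $A\ge A_0^2$. Taking $A=2A_0$ gives $O(k\log(2\beta/k))$ walks and factor $O(\log2k)$. In that case each walk is at most $O(\sqrt{k\log\beta}\,\log2k)$ times as long as a shortest closed walk through all edges.

For the upper bound, we replace the maximum in (1) by a sum that depends only mildly on each edge.

**Definition 2** (Cycle system). *A $(\Lambda,s)$-cycle system is a finite family of cycles $c_i$ with weights $w_i>0$ such that $\sum_iw_i|c_i(e)|\le\Lambda$ for every edge $e$, and*
$$\|z\|_G\le L(z):=\sum_iw_i|\langle c_i,z\rangle|\quad\text{for every }s\text{-sparse }z.$$

**Lemma 1.** *For every $s\ge1$, $G$ has a $(C\log2s,\,s)$-cycle system.*

The cycles come from a routing. A *routing* assigns to each vertex $v$ a signed integer unit flow $p_v$ from a common root to $v$. For an edge $g=(u,v)$, put
$$f_g=p_u+\mathbf 1_g-p_v,\qquad \operatorname{load}(e)=\sum_{g\in E}|f_g(e)|.$$
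Each $f_g$ is a circulation. With $\varphi(v)=\langle p_v,z\rangle$ we have $(z-\nabla\varphi)_g=\langle f_g,z\rangle$, so
$$\|z\|_G\le\sum_g|\langle f_g,z\rangle|\quad\text{for all }z.\tag{3}$$

**Theorem 2.** *For every connected multigraph and every integer $K\ge2$, there is a finitely supported random routing with*
$$\mathbb E\min\{\operatorname{load}(e),K\}\le C\log K\quad\text{for every edge }e.$$

Section IV proves this theorem. We also need three propositions, proved in the Appendix. Given a cycle system, let $U$ have rows $\sqrt{w_i/\Lambda}\,c_i$, and put $H(z)=\|Uz\|_2$. Then $H(\mathbf 1_e)\le1$, and $H$ vanishes on gradients. Let $F=\Gamma U$, where $\Gamma$ has $m$ rows of independent standard Gaussians. The rows of $F$ are circulations.

**Proposition 2.** *Let $\kappa\ge30$, $1\le s\le n$ and $m\ge8s(1+\log(\mathrm en/s)/\log\kappa)$. With probability at least $3/4$:*

1. *$\|Fz\|_2\ge\sqrt m\,H(z)/\kappa$ for all $s$-sparse $z$;*
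2. *every column of $F$ has Euclidean norm at most $\kappa\sqrt m$;*
3. *every entry of $F$ has absolute value at most $2\sqrt{\log(4mn)}$.*

**Proposition 3.** *Let $a\ge0$ and $b\ge1$ be integers, and suppose these conclusions hold with $s=\min\{n,a+b\}$. For every $z$ there is a random $s$-sparse $z'$ with $\mathbb Ez'=z$, $\|z'-z\|_1\le2\sigma_a(z)$ and*
$$\mathbb EH(z')\le\kappa\|Fz\|_\infty+\kappa^2\sigma_a(z)/\sqrt b.$$

**Proposition 4.** *For every $D>0$ there are $m+1$ closed walks from any prescribed vertex whose matrix satisfies*
$$D\|Fz\|_\infty\le\tfrac12\|Mz\|_\infty+\tfrac12\|z\|_G\quad\text{for all }z.$$
*Each is at most $O(1+D\max|F_{je}|)$ times as long as any given closed walk through all edges.*

*Proof of Lemma 1.* Apply Theorem 2 with $K^2$ in place of $K$, and call the resulting bound $\Lambda_0$. Choose $K=O(s\log2s)$ so that $K\ge4s\Lambda_0$.

Draw the routing. Select each edge $g$ independently with probability $1/K$, and let $f$ be the sum of the selected $f_g$. By (F2), round $f/K$ to a random integer circulation $h$ with conditional mean $f/K$. Put $f'=f-Kh$. Given $f$,
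$$\Pr[h_e\ne0]\le|f_e|/K,\qquad \mathbb E|f'_e|\le2\min\{|f_e|,K\}.$$
Given the routing, $\mathbb E|f_e|\le\operatorname{load}(e)/K$. By concavity, the unconditional expectation satisfies
$$\mathbb E|f'_e|\le\tfrac2K\,\mathbb E\min\{\operatorname{load}(e),K^2\}\le2\Lambda_0/K.\tag{4}$$

Let $z$ have support $S$ with $|S|\le s$. By Markov's inequality for the truncated loads, $\sum_{e\in S}\operatorname{load}(e)\le K/2$ with probability at least $1/2$. Fix such a routing. At most $K/2$ of the $f_g$ are nonzero on $S$. Each of them is the only one selected among these with probability at least $1/(2K)$.

In that event $\sum_{e\in S}|f_e|\le K/2$. So $h$ vanishes on $S$ with conditional probability at least $1/2$, and then $\langle f',z\rangle=\langle f_g,z\rangle$. The events for different $g$ are disjoint, so (3) gives
$$\mathbb E|\langle f',z\rangle|\ge\|z\|_G/(8K).\tag{5}$$
Decompose each possible $f'$ by (F1), and give its cycles weight $8K\Pr[f']$. By (4) and (5), this is a $(16\Lambda_0,s)$-cycle system. □

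*Proof of Theorem 1.* (b) Let $s=\min\{n,3k\}$. Take a system from Lemma 1, with $1\le\Lambda=O(\log2k)$, and choose $A_0\ge3600\Lambda$. Put $\kappa=\sqrt{A/(8\Lambda)}$. Then $\kappa\ge30$ and $\log\kappa\ge\frac12\log(A/A_0)$. Fix $F$ as in Proposition 2, with the least permitted $m$. By (2), $m+1$ obeys the claimed bound.

The cycles meeting a set of $s$ edges have total weight at most $s\Lambda$. By Cauchy–Schwarz, $\|z'\|_G\le\Lambda\sqrt s\,H(z')$ for every $s$-sparse $z'$. Proposition 3 with $a=2k$ and $b=k$ now gives, for all $z$,
$$\|z\|_G\le2\sigma_{2k}(z)+\Lambda\sqrt s\,\mathbb EH(z')\le2\Lambda\kappa^2\sigma_{2k}(z)+\Lambda\kappa\sqrt s\,\|Fz\|_\infty.$$
Proposition 4 with $D=\Lambda\kappa\sqrt s$ supplies walks, of the stated length, for which
$$\|z\|_G\le\tfrac A2\,\sigma_{2k}(z)+\|Mz\|_\infty.\tag{6}$$

As in [11], let $\hat x$ minimize $\sigma_k(u)$ subject to $\|Mu-y\|_\infty\le\eta$. This takes one linear program for each support of size $k$. For $z=\hat x-x$ we have $\sigma_{2k}(z)\le2\sigma_k(x)$ and $\|Mz\|_\infty\le2\eta$. Substituting in (6) proves (b).

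(a) Fix a spanning tree of the underlying graph, and let $E_0$ be the $\beta$ edges outside it. No nonzero gradient is supported on $E_0$. So $M$ annihilates no nonzero $k$-sparse vector on $E_0$, and $m\ge k$.

An integer vector $z$ has an integer minimizer $\varphi$ in (1). Indeed, replacing $\varphi$ by $\lfloor\varphi+\theta\rfloor$, with $\theta$ uniform in $[0,1]$, preserves $\|z-\nabla\varphi\|_1$ in expectation. By (2), at most $(36\beta/k)^{k/2}$ integer vectors have $\ell_1$ norm at most $k/2$. The $\binom\beta k$ indicators of $k$-subsets of $E_0$ are distinct modulo gradients. Greedy selection therefore gives a set $\mathcal X$ of them, with pairwise route distances above $k/2$, such that
$$|\mathcal X|\ge(\beta/(36k))^{k/2}.$$

We finish with the volume argument of [12]. Let $B_1$ be the unit $\ell_1$ ball and $\tau=k/(4A+4)$. For $x\in\mathcal X$, every vector in $x+\tau B_1$ is decoded to within $k/4$ of $x$. Hence the sets $M(x+\tau B_1)$ are disjoint. They all lie in $(k+\tau)MB_1$. Comparing volumes in the range of $M$ gives $|\mathcal X|\le(4A+5)^m$. Together with $m\ge k$, this proves (a). □

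## IV. HOW TO KEEP THE LOADS SMALL

This section proves Theorem 2. Edge directions serve only to fix signs.

The vector of truncated loads takes finitely many values. By the minimax theorem, it suffices to find, for any positive integers $\ell_e$, one routing with
$$\sum_e\ell_e\min\{\operatorname{load}(e),K\}\le C\log K\sum_e\ell_e.$$
Replace each edge $e$ by a path of $3\ell_e$ edges. A routing of the new graph gives one of the old graph: keep $p_v-p_{v_0}$ for the old vertices $v$, with $v_0$ a fixed old vertex. Each old $f_g$ is the sum of the new ones along $g$. So the load of $e$ is at most the load of any edge on its path.

It therefore suffices to construct, in a connected simple graph $X$ with $n\ge1$ edges, a random routing with
$$\mathbb E\sum_e\min\{\operatorname{load}(e),K\}\le Cn\log K.\tag{7}$$

We route each vertex through centers at increasing distance scales, as in [9], [10]. With single vertices as centers, every scale has a cost, even in a long thin graph. Our centers lie on long paths. While neighboring vertices keep choosing the same path, their routes cancel. The choice changes mainly when the weight of nearby paths grows. Once that weight passes $K$, a small random backbone carries the traffic.

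Let $d$ be the distance in $X$; diameters of paths refer to $d$. Put $\rho_i=4^i$, and let $I$ be the largest integer with $\rho_I$ at most the radius of $X$. Every vertex starts a shortest path of length $\rho_I$, and $X$ has diameter less than $2\rho_{I+1}$.

### A. Strands

A *strand of level $j$* is a simple path that starts at a vertex $q_0$ and stops on first reaching distance $\rho_j$ from it. Let $q_h$ be its first vertex at distance $h$ from $q_0$. Then
$$d(q_h,q_{h'})\ge|h-h'|.\tag{8}$$
For $0\le i\le j$, its *level-$i$ pieces* are the subpaths from $q_{t\rho_i}$ to $q_{(t+1)\rho_i}$. Each has at least $\rho_i$ edges. For $i\ge1$, each splits into four *children* of level $i-1$.

**Lemma 2.** *There are a finite multiset of strands $\gamma$, with levels $j(\gamma)\le I$ and weights $w_\gamma>0$, a set of live pieces of each strand, and edge lengths $y_0,\dots,y_I\ge0$, with the following properties.*

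1. *Each strand is itself live, and the parent of a live piece is live.*
2. *$\sum_\gamma w_\gamma\rho_{j(\gamma)}\le4n$.*
3. *A path whose ends are at distance at least $\rho_i$ has $y_i$-length at least $3/4$. A live level-$i$ piece has $y_i$-length at most $1$.*
4. *The live level-$i$ pieces through an edge $e$ have total weight at most $1$, with equality if $y_i(e)>0$. Here a piece has the weight of its strand.*

*Proof.* Process $i=I,\dots,0$. The children $P$ of the live level-$(i+1)$ pieces are *offered*, with their weights $w_P$. Nothing is offered at level $I$. Take variables $a_P\in[0,w_P]$ for the offered pieces and $b_\gamma\ge0$ for all strands of level $i$. Maximize
$$\sum_Pa_P+\tfrac34\sum_\gamma b_\gamma$$
subject to total weight at most $1$ on each edge. Let $y_i$ be optimal dual multipliers of the edge constraints.

Add each $\gamma$ with $b_\gamma>0$ as a new live strand of weight $b_\gamma$. Split each old strand into finitely many copies, dividing its weight, so that each offered $P$ can be declared live in copies of total weight $a_P$. The copies retain their live pieces at higher levels.

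Dual feasibility gives $y_i$-length at least $3/4$ to every level-$i$ strand. Every path whose ends are at least $\rho_i$ apart contains such a strand. Complementary slackness gives the rest of properties 3 and 4.

Put $V_i=\rho_i(\sum a_P+\sum b_\gamma)$ and $V_{I+1}=0$. The edge constraints give $V_i\le n$. Keeping all offered pieces is feasible and has value $V_{i+1}/\rho_i$. By optimality,
$$V_i-V_{i+1}\ge\tfrac14\rho_i\sum b_\gamma.$$
Summing over $i$ proves property 2. □

We record three consequences.

*Diameter.* A live level-$i$ piece has diameter less than $2\rho_i$. Otherwise it contains two edge-disjoint subpaths whose ends are at least $\rho_i$ apart, and its $y_i$-length is at least $3/2$.

*Nearby strands.* Let $\mathcal S_i(q)$ be the set of strands with a live level-$i$ piece within distance $\rho_i$ of the vertex $q$. Let $Z_i(q)$ be its weight. A shortest path of length $\rho_i$ from $q$ contains an edge with $y_i>0$. Hence $Z_i(q)\ge1$.

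*Tracks.* On a strand, mark the ends of all live pieces and of their children. Consecutive marks $q_h,q_{h'}$ bound either a live level-0 piece or a non-live child of a live piece. So $d(q_h,q_{h'})\le8|h-h'|$. Join consecutive marks by shortest paths, and call the resulting walk the *track* of the strand. It has length at most $8\rho_{j(\gamma)}$. By (8), its segment between any two marks is at most eight times as long as their distance.

### B. The Random Routing

For $0\le i\le I$, the *level-$i$ candidates* are the live level-$i$ pieces and the whole strands of levels $i-1$ and $i-2$. The *portal* of a candidate is its first vertex, which is a mark.

Give each strand an independent exponential *clock* of rate $w_\gamma$. Independently, draw $\theta$ uniformly from $[0,1/2]$. A level-$i$ candidate $P$ *covers* $v$ if some path of $y_i$-length at most $\theta$ joins $v$ to a vertex within distance $9\rho_i$ of $P$. By property 3,
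$$d(v,P)\le9\rho_i\ \Longrightarrow\ P\text{ covers }v\ \Longrightarrow\ d(v,P)<10\rho_i.\tag{9}$$
Order the candidates by clock, and within a strand by position. At each level, $v$ *chooses* the first candidate that covers it. One exists because $Z_i(v)\ge1$.

Call a strand *heavy* if its clock is at most $1/K$, and *light* otherwise. Two heavy strands are *neighbors* if, for some $i$, they have level-$i$ candidates with portals at distance at most $25\rho_i$. Take a spanning forest of this relation. The *backbone* $B$ consists of the heavy tracks and, for each forest edge, a shortest path between such a pair of portals.

Root each tree of the forest, and charge each connecting path to its child strand $\gamma$. Its length is at most $25\rho_{j(\gamma)+2}$. Since $\gamma$ is heavy with probability at most $w_\gamma/K$, property 2 gives
$$\mathbb E|B|\le Cn/K.\tag{10}$$

We now work in $X/B$, obtained by contracting the components of $B$. Define the *label* $\alpha_i(v)$ from the level-$i$ choice of $v$. If the chosen strand is light, the label is that strand together with the portal. If it is heavy, the label is the component of $B$ containing its track. If both ends of an edge choose heavy strands, their portals are within $25\rho_i$, so their labels agree. Also put $\alpha_{-1}(v)=v$ and $\alpha_{I+1}(v)=r$, for a fixed root $r$.

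For two labels, let $[\alpha,\alpha']$ be a unit flow in $X/B$ from the first to the second. It follows the track if both labels belong to one light strand. Otherwise it follows a shortest path that depends only on the two labels. The flow
$$\sum_{i=-1}^I[\alpha_i(v),\alpha_{i+1}(v)]$$
extends, inside the components of $B$, to an integer unit flow from $v$ to $r$ in $X$. Let $p_v$ be its negative.

For $g=(u,v)$, put $b_{-1}=\mathbf 1_g$ and $b_i=[\alpha_i(u),\alpha_i(v)]$ for $i\ge0$. Outside $B$,
$$f_g=\sum_{i=-1}^I\Big(b_i+[\alpha_i(v),\alpha_{i+1}(v)]-b_{i+1}-[\alpha_i(u),\alpha_{i+1}(u)]\Big).$$
Term $i$ has $\ell_1$ norm $O(\rho_{i+1})$. It vanishes if the labels of $u$ and $v$ agree at both levels. It also vanishes if its four labels belong to one light strand.

Say that $g$ is *cut* at level $i$ if $\alpha_i(u)\ne\alpha_i(v)$. For $1\le i\le I$, an edge cut at level $i$ is *charged* there, unless $i<I$ and its six labels at levels $i-1,i,i+1$ belong to one light strand. A nonzero term with $i\ge1$ forces a charge at level $i$ or $i+1$. Therefore
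$$\sum_{e\notin B}\operatorname{load}(e)\le Cn+C\sum_{i=1}^I\rho_i\cdot\#\{\text{edges charged at level }i\}.\tag{11}$$

### C. Bounding the Charges

For $t\ge1$ define
$$\Phi(t)=\int_1^t\exp(-s/K)\Big(\frac1s+\frac1K\Big)ds.$$
This function is increasing, $0\le\Phi\le\log K+2$, and $\Phi'(s)\le1/s$. Let $\delta_l(q)$ be the weight of the strands of levels $l-7,\dots,l-1$ within distance $\rho_{l-1}$ of $q$.

**Lemma 3.** *Let $1\le i\le I$. Suppose the edge $g$ and the vertex $q$ lie on one live level-$i$ piece. Then $g$ is charged at level $i$ with probability at most $Cy_i(g)\log K$. If $i+4\le I$, this probability is also at most*
$$Cy_i(g)\Big(\Phi(Z_{i+4}(q))-\Phi(Z_{i-1}(q))+\frac{\delta_{i+4}(q)}{Z_{i+4}(q)}\Big),$$
*and the expression in parentheses is nonnegative.*

*Proof.* Write $g=(u,v)$ and $y=y_i(g)$. Let $\mathcal I=\mathcal S_{i-1}(q)$, of weight $t_0\ge1$. At each of the levels $i-1,i,i+1$ not exceeding $I$, every strand of $\mathcal I$ has a candidate within $\rho_{i-1}+2\rho_i=9\rho_{i-1}$ of both $u$ and $v$. That candidate covers both, whatever $\theta$ is.

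Let $\mathcal O\supseteq\mathcal I$, of weight $t_1$, consist of the strands with a candidate at one of these levels within distance $\rho_{i+3}$ of $q$. By (9), it contains every strand that can cover $u$ or $v$ at these levels.

A given level-$i$ candidate covers exactly one of $u,v$ only for $\theta$ in an interval of length at most $y$. The same holds for the set covered by any fixed collection of level-$i$ candidates. By (8) and (9), each strand has $O(1)$ level-$i$ candidates that can cover $u$ or $v$.

If $g$ is cut, the first level-$i$ candidate covering $u$ or $v$ covers exactly one of them. Let $\gamma$ be its strand. There are three cases.

*Case 1: $\gamma$ is heavy.* The other end must choose a light strand. So $\mathcal I$ has no heavy strand, $\mathcal O$ has one, and the heavy candidates together cover exactly one end. Conditioning on the clocks bounds the probability by
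$$2y\big(\exp(-t_0/K)-\exp(-t_1/K)\big).$$

*Case 2: $\gamma$ is light and outside $\mathcal I$.* List $\mathcal O\setminus\mathcal I$ by the least $\theta$ at which a strand covers $u$ or $v$ at level $i$, placing last those that never do. Let $t$ be the weight of $\mathcal I$ together with the list up to and including $\gamma$. The clock of $\gamma$ must be the smallest in this set and must exceed $1/K$. This has probability $(w_\gamma/t)\exp(-t/K)$. Independently, $\theta$ must lie in one of $O(1)$ intervals determined by $\gamma$. Summing over $\gamma$ gives at most
$$Cy\int_{t_0}^{t_1}\exp(-s/K)\,\frac{ds}s.$$

Cases 1 and 2 together contribute at most $Cy(\Phi(t_1)-\Phi(t_0))$.

*Case 3: $\gamma$ is light and in $\mathcal I$.* Then $\gamma$ is the first strand of $\mathcal I$. Given the clocks, this case has probability at most $Cy$. This completes the first bound.

If $i<I$ and $\gamma$ is also first in $\mathcal O$, all six labels belong to $\gamma$, and $g$ is not charged. A charge thus requires that $\mathcal I$ has no heavy strand and that the first strand of $\mathcal O$ lies outside $\mathcal I$. This event depends only on the clocks, and its probability is
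$$\exp(-t_0/K)-\frac{t_0}{t_1}\exp(-t_1/K)\le\Phi(t_1)-\Phi(t_0).$$
Here we used $1-t_0/t_1\le\log(t_1/t_0)$. So for $i<I$, the three cases total at most $Cy(\Phi(t_1)-\Phi(t_0))$.

Finally let $l=i+4\le I$. Every strand of $\mathcal O$ has level at least $i-3=l-7$. Those of level at least $l$ lie in $\mathcal S_l(q)$, by property 1. The others are counted in $\delta_l(q)$. Hence $t_1\le Z_l(q)+\delta_l(q)$, and
$$\Phi(t_0)\le\Phi(t_1)\le\Phi(Z_l(q))+\delta_l(q)/Z_l(q).\qquad\square$$

*Proof of Theorem 2.* A *point* is a pair $(\gamma,h)$ with $0\le h<\rho_{j(\gamma)}$. It has weight $w_\gamma$ and location $q_h$. It belongs to the level-$i$ piece with $t\rho_i\le h<(t+1)\rho_i$, and is *live at level $i$* if that piece is live. The points have total weight at most $4n$. The live levels of a point form an interval ending at $j(\gamma)$.

An edge with $y_i(g)=0$ is never cut at level $i$. Every other edge lies on live level-$i$ pieces of total weight one. Each such piece has $\rho_i$ points and $y_i$-length at most one. Applying Lemma 3 at every point of every such piece gives
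$$\rho_i\,\mathbb E\#\{\text{edges charged at level }i\}\le C\sum_{(\gamma,h)\text{ live at }i}w_\gamma\,T_i(\gamma,h).$$
Here $T_i=\log K$ if $i>j(\gamma)-4$. Otherwise $T_i$ is the parenthesized expression of Lemma 3 at $q=q_h$.

Sum over $i$ for one point. The top four levels contribute $O(\log K)$. The differences of $\Phi$ telescope to at most $5(\log K+2)$. Over all points, these terms total $O(n\log K)$.

The remaining terms are at most
$$\sum_l\ \sum_{(\gamma,h)\text{ live at }l}w_\gamma\frac{\delta_l(q_h)}{Z_l(q_h)}.\tag{12}$$
Fix $l$ and a strand $\gamma'$ of level between $l-7$ and $l-1$. Its $\rho_{l-1}$-neighborhood $Y$ has diameter at most $\rho_l$. Let $\mathcal A$ be the set of strands with a point in $Y$ that is live at level $l$. By (8), each has at most $\rho_l+1$ such points. At each of these points, $\mathcal S_l$ contains all of $\mathcal A$. So the sum of $w_\gamma/Z_l(q_h)$ over these points is at most $\rho_l+1$.

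Consequently (12) is at most
$$\sum_{\gamma'}w_{\gamma'}\sum_{l=j(\gamma')+1}^{j(\gamma')+7}(\rho_l+1)=O(n).$$
By (11), the expected total load outside $B$ is $O(n\log K)$. By (10), the truncated loads on $B$ add only $O(n)$. This proves (7). □

## V. COMPRESSIVE ROUTE MONITORING

### A. Road Network Model

Following [1], let $x^{nr}$ be the known uncongested travel times. The current times are $x^{nr}+x\ge0$. Congestion makes a few entries of $x$ large, while ordinary fluctuations contribute to $\sigma_k(x)$. Subtracting $Mx^{nr}$ from the probe times gives $Mx$.

**Corollary 1.** *Given $\hat x$ with $\|\hat x-x\|_G\le\varepsilon$, one can compute in polynomial time:*

*(a) for every origin and destination, a route whose true travel time is within $2\varepsilon$ of the fastest;*

*(b) if the underlying multigraph is $\lambda$-edge-connected with $\lambda>2k$, a vector $\tilde x$ with*
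$$\|\tilde x-x\|_1\le\varepsilon+\frac{2\lambda}{\lambda-2k}\big(\sigma_k(x)+\varepsilon\big).$$

*Proof.* (a) A linear program finds a nonnegative vector nearest to $x^{nr}+\hat x$ in the route seminorm. It is within $2\varepsilon$ of the true times. Compute simple shortest paths for it, and apply (1).

(b) Let $\tilde x$ minimize the $\ell_1$ norm among vectors that differ from $\hat x$ by a gradient. Write $\tilde x=x+r+\nabla\varphi$ with $\|r\|_1\le\varepsilon$. Let $S$ index the $k$ largest entries of $x$ in absolute value. Integrating over the level cuts of $\varphi$ gives $\|(\nabla\varphi)_S\|_1\le(k/\lambda)\|\nabla\varphi\|_1$. Since $\|\tilde x\|_1\le\|x+r\|_1$,
$$(1-2k/\lambda)\|\nabla\varphi\|_1\le2\|(x+r)_{E\setminus S}\|_1\le2(\sigma_k(x)+\varepsilon).\qquad\square$$

### B. The Recovery Algorithm

For efficient recovery we use Räcke's theorem [7], [8]. For a connected graph with $n$ unit-capacity edges, it computes in polynomial time a distribution over polynomially many trees. Tree nodes are mapped to vertices, each vertex has a designated node mapped to it, and tree edges are mapped to connecting paths. When every graph edge is routed along the image of its tree path, each edge is used $O(\log n)$ times in expectation. Subdivision handles loops and parallel edges.

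Let $p_v$ be the image of the tree path from the root to the node of $v$. Then $\mathbb E\operatorname{load}(e)=O(\log n)$. By (2), (3) and (F1), we obtain a $(\Lambda,n)$-cycle system with $1\le\Lambda=O(\log\beta)$ in polynomial time.

**Algorithm 1** Probe design and route recovery

1. Compute this cycle system, with its functional $L$.
2. Set $\kappa=30$, $b=\lceil64\kappa^4\Lambda^2k\rceil$ and $s=\min\{n,b\}$. Draw $F$ as in Proposition 2, with the least permitted $m$.
3. Build the walks of Proposition 4 with $D=2\kappa\Lambda\sqrt k$, and measure $y$.
4. Return a minimizer $\hat x$ of $L(u)$ subject to $\|Mu-y\|_\infty\le\eta$.

**Theorem 3.** *For every strongly connected digraph with $\beta\ge2$ and every $1\le k\le\beta$, Algorithm 1 runs in randomized polynomial time and uses $O(k\log^2\beta\,\log(2\beta/k))$ closed walks. With probability at least $3/4$, for all $x$ and all $y$ with $\|y-Mx\|_\infty\le\eta$,*
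$$\|\hat x-x\|_G\le C\log\beta\cdot\sigma_k(x)+4\eta.$$

*Proof.* Step 4 is a linear program. The number of walks follows from $k\le s=O(k\log^2\beta)$.

Put $z=\hat x-x$. Let $J$ index the cycles that meet the $k$ largest entries of $x$, and split $L=L_J+L_{J^c}$. Then $L_{J^c}(x)\le\Lambda\sigma_k(x)$. The cycles in $J$ have weight at most $k\Lambda$, so $L_J(z)\le\Lambda\sqrt k\,H(z)$. From $L(\hat x)\le L(x)$ we get $L_{J^c}(z)\le L_J(z)+2L_{J^c}(x)$. Hence
$$\|z\|_G\le L(z)\le2\Lambda\sqrt k\,H(z)+2\Lambda\sigma_k(x).$$

Both $F$ and $H$ ignore gradients. Apply Proposition 3 with $a=0$ to a vector $z-\nabla\varphi$ of $\ell_1$ norm $\|z\|_G$. By Jensen's inequality and Proposition 4,
$$2\Lambda\sqrt k\,H(z)\le D\|Fz\|_\infty+\tfrac14\|z\|_G\le\eta+\tfrac34\|z\|_G.$$
Thus $\|z\|_G\le8\Lambda\sigma_k(x)+4\eta$. □

## VI. RELATED WORK

Random-walk designs were introduced for group testing in [3] and for compressive sensing in [2]. Their bounds depend on degrees and mixing time. Wang et al. [4] design connected measurements using hubs. Cai et al. [5] realize integer measurement matrices as differences of walks with loops, a device that Proposition 4 also uses. These works recover link or node values themselves, which Proposition 1 rules out for one-way delays at low degree. We know of no earlier bound for stable recovery modulo potentials on arbitrary digraphs.

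For planar graphs, (1) is the earth mover norm on the dual graph. Sparse recovery under earth mover distance is studied in [16], and in general norms in [17]. Their main schemes are randomized for each signal, whereas our walks serve all signals at once. Cycle bases of logarithmic congestion [21] turn sparse delays into sparse lists of cycle sums, but the basis property alone does not control (1).

Räcke's $O(\log n)$ bound [7] has recently been obtained with spanning trees [22]. Anand et al. [18] replace $\log n$ by the logarithm of the cut size in several partitioning problems. Theorem 2 makes a comparable replacement for edge loads. Its proof builds on the minimax reduction of [7], [8] and the random partitions of [9], [10]. Paths serve as centers in [19], and buying a sampled backbone is familiar from rent-or-buy design [20]. The new ingredient is Lemma 2, which serves all distance scales with paths of total weighted track length $O(n)$.

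Proposition 3 is Maurey's sampling argument, in the manner of [14]. Step 4 of Algorithm 1 is a form of $\ell_1$-analysis [15].

## VII. CONCLUSION AND FUTURE WORK

On every strongly connected digraph, designed walks recover approximately sparse delays modulo potentials with the same order of measurements as arbitrary linear functionals, once the approximation factor is at least $C\log^2(2k)$.

Three questions remain open. The first is whether $O(k\log(2\beta/k))$ walks can give a constant factor. Bounding $\Lambda$ by a constant is impossible, because the planar earth mover norm does not embed in $\ell_1$ with bounded distortion [23]. The second is whether the optimal count can be decoded in polynomial time. The third is how far the walks can be shortened, since each of ours visits every link.

## VIII. APPENDIX

### A. Proof of Proposition 2

We use the following consequence of [13, Proposition A.3]. Let $m\ge4$, $1\le d\le m/2$ and $\kappa\ge2\mathrm e$. Then the least singular value of an $m\times d$ standard Gaussian matrix is below $\sqrt m/\kappa$ with probability at most $(2\mathrm e/\kappa)^{m/2}$. For $\kappa\ge30$, this is at most $\kappa^{-m/4}$.

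Apply this to $\Gamma$ on each subspace $U(\mathbb R^S)$ with $|S|=s$. Conclusion 1 fails with probability at most $(\mathrm en/s)^s\kappa^{-m/4}\le\kappa^{-2}$.

Each column of $F$ has independent centered Gaussian entries of variance at most one. Its norm exceeds $\kappa\sqrt m$ with probability at most
$$2^{m/2}\exp(-\kappa^2m/4)\le\kappa^{-m}\le(\mathrm en)^{-8}.$$
Conclusion 3 fails with probability at most $2mn(4mn)^{-2}\le1/8$. A union bound finishes the proof. □

### B. Proof of Proposition 3

Write $z=z_0+r$, where $z_0$ is $a$-sparse and $\|r\|_1=\sigma:=\sigma_a(z)$. If $r=0$, take $z'=z$. Otherwise draw $b$ independent vectors, each equal to $\sigma\operatorname{sign}(r_e)\mathbf 1_e$ with probability $|r_e|/\sigma$. Let $z'$ be $z_0$ plus their average.

Then $z'$ is $s$-sparse, $\mathbb Ez'=z$ and $\|z'-z\|_1\le2\sigma$. By independence and conclusion 2,
$$\mathbb E\|Fz'\|_2^2\le m\|Fz\|_\infty^2+\kappa^2m\sigma^2/b.$$
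Conclusion 1 gives $H(z')\le\kappa\|Fz'\|_2/\sqrt m$, and the claim follows. □

### C. Proof of Proposition 4

For each row $F_j$, use (F2) to choose an integer circulation $h_j$ with $\|h_j-4DF_j\|_\infty\le2$. The slack allows the coefficients of the cycles in $F_j$ to be computed with finite precision.

Let $\pi$ count the edges of the given closed walk through all edges. Strong connectivity provides such a walk of length at most $nN$. Put $t=1+\max_j\|h_j\|_\infty$, and let $M$ have rows
$$t\pi,\quad t\pi+h_1,\quad\dots,\quad t\pi+h_m.$$
Each row is an integer circulation that is positive on every edge and at most $2t\pi$. By Euler's theorem, it counts the edges of a closed walk from any prescribed vertex.

Finally, $h_j-4DF_j$ is a circulation, so (1) gives
$$4D|\langle F_j,z\rangle|\le|\langle h_j,z\rangle|+2\|z\|_G\le2\|Mz\|_\infty+2\|z\|_G.\qquad\square$$
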